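\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,amsthm,array}
\setcopyright{none}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\title[Why the Likelihood Cancels in Code Selection]{Why the Likelihood Cancels in Code Selection: A Short Proof of the B4 Correction Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
The B4 selector ranks a generated program by the posterior probability that
all programs with the same test results are correct. Cai recently bounded the
ratio between the program's own correctness probability and this score by a
sharp quotient of Beta functions. We obtain the bound from an inclusion of
events. Once one condition on the observed matrix is dropped, the likelihood
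cancels and a ratio of two prior probabilities remains. The argument needs no
formula for the posterior weights and no sum over configurations. It therefore
also applies when incorrect programs have arbitrarily dependent test results.
In the same setting, Cai's two-endpoint theorem for maximum a posteriori (MAP)
inference follows because a second difference is the mean of a weighted square.
Both theorems, the selection certificate and the sharpness statement are proved
from the definition of the model, for every matrix and all positive priors.
\end{abstract}
\maketitle

\section{Introduction}
Suppose that $N$ generated programs have been run on $M$ generated tests, and
that programs and tests may both be wrong. The B4 selector of Chen et
al.~\cite{b4} collects programs with equal results into groups. It chooses the
group most likely to be correct in its entirety. A user receives only one
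program, however, and that program can be correct while others in its group
are not.

Cai~\cite{cai} determined how much this matters. With a
$\mathrm{Beta}(a,b)$ prior on the rate of correct programs, a member of a
group of size $k$ is more likely to be correct than the whole group by a
factor of at most
\[
\frac{\B(a+1,N-k+b)}{\B(a+k,N-k+b)}.
\]
Cai also showed that, among configurations with a correct program, the largest
posterior is attained by a single program or by a whole group. We treat the
first result as the main theorem and reprove both.

The displayed factor involves neither the number of tests nor six of the
model's eight hyperparameters. This suggests a proof in which those quantities
never appear. We organize such a proof around three questions.

\begin{enumerate}
\item \textbf{RQ1: Why do two endpoints determine MAP?} The second difference
of the configuration weights is the mean of a weighted square
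(Theorem~\ref{thm:map}).
\item \textbf{RQ2: Where does the Beta ratio come from?} The event that
defines a candidate's marginal lies between two events with a common
independent factor. The Beta ratio is the quotient of their probabilities
(Theorem~\ref{thm:bound}). The slack in the bound is a conditional probability
(Proposition~\ref{prop:sharp}).
\item \textbf{RQ3: Which assumptions are needed?} The bound and the condition
for whole-group optimality hold for general test noise, and the threshold in
that condition cannot be lowered (Section~\ref{sec:sensitivity}).
\end{enumerate}

A reader interested only in the bound can go directly from
Lemma~\ref{lem:events} to Section~\ref{sec:bound}.

\section{Related work and attribution}

\paragraph{The model and the theorems.}
The model, the four-Beta score and the whole-group rule come from
B4~\cite[Section~3]{b4}. Menet et al.~\cite{menet} interpret several other
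selectors as estimators of correctness probability. The statements in
Sections~\ref{sec:exact} and~\ref{sec:bound} are Cai's Theorems~1, 2 and~4,
Corollary~5 and Proposition~6~\cite{cai}, with identity~\eqref{eq:slack}
added. We know of no earlier proofs other than Cai's.

\paragraph{The earlier proof.}
Cai first integrates out all four parameters and writes the marginal as a
binomially weighted sum of configuration weights. The likelihood factor of
these weights is shown to be monotone. Each summand is then bounded, and the
sum is recombined under a Beta integral. Our inclusion rests on the same fact
as that monotonicity: an incorrect program must match its group by chance.
We apply this fact to events before anything is expanded, so there is nothing
to recombine. Table~\ref{tab:steps} compares the steps. We retain Cai's count
in Theorem~\ref{thm:marginal}, the use of convexity and prior odds for MAP, the
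elementary estimates of the Beta ratio, the deduction of the certificate, and
the choice of limiting priors for sharpness.

\paragraph{Standard probabilistic tools.}
Drawing random outcomes that may go unused is a routine coupling device.
Bounding unevaluated hypotheses through their prior mass is familiar from
belief networks; see Horvitz, Suermondt and Cooper~\cite{horvitz}.
Henrion~\cite{henrion} bounds the total relative probability of all extensions
of a diagnosis, which is close in spirit to bounding a candidate marginal.
Writing differences of a moment sequence as integrals of nonnegative functions
is classical in the Hausdorff moment problem~\cite{diaconis}. These works are
credited for ideas, and none of their results is assumed below.

\begin{table}[t]
\caption{Steps used in the two treatments.}
\label{tab:steps}
\centering
\begin{tabular}{>{\raggedright\arraybackslash}p{0.17\linewidth}>{\raggedright\arraybackslash}p{0.42\linewidth}>{\raggedright\arraybackslash}p{0.30\linewidth}}
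\toprule
Result & Cai~\cite{cai} & This paper\\
\midrule
Beta-ratio bound & Four-Beta weights; marginal sum; monotone likelihood factor;
binomial resummation under an integral & Inclusion of events; independence;
a Beta moment\\
Two endpoints & Extension to real subset sizes; finiteness of the integrals;
H\"older's inequality & One second difference\\
Sharpness & Rising-factorial formula; termwise limit in the marginal sum &
Posterior means; union bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Model, spare rows, and decision targets}
Fix $N\ge1$ and $M\ge0$. The model has four independent parameters
\[
\pi\sim\mathrm{Beta}(a,b),\quad \eta\sim\mathrm{Beta}(a_y,b_y),\quad
\theta_1\sim\mathrm{Beta}(a_1,b_1),\quad \theta_0\sim\mathrm{Beta}(a_0,b_0),
\]
whose shapes are arbitrary positive reals. Given the parameters, the candidate
labels $X_1,\dots,X_N\sim\mathrm{Bernoulli}(\pi)$ and the test labels
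$Y_1,\dots,Y_M\sim\mathrm{Bernoulli}(\eta)$ are independent. Label $1$ means
correct. A correct candidate passes exactly the correct tests. An incorrect
candidate passes test $j$ with probability $\theta_{Y_j}$, independently
across cells.

We generate this law by giving \emph{every} candidate a \emph{spare row}
$V_i$. Given the parameters and labels, the entries
$V_{ij}\sim\mathrm{Bernoulli}(\theta_{Y_j})$ are independent. Row $i$ of the
pass/fail matrix is
\begin{equation}
E_i=\begin{cases}Y&\text{if }X_i=1,\\ V_i&\text{if }X_i=0.\end{cases}
\label{eq:rows}
\end{equation}
Since $X$ is generated from $\pi$ and $(Y,V)$ from the other three parameters,
\emph{$X$ is independent of $(Y,V)$}. Moreover, for disjoint specified sets of
$u$ and $v$ candidates,
\begin{equation}
\Prob(\text{the $u$ are correct, the $v$ incorrect})
=\Ex[\pi^u(1-\pi)^v]=\frac{\B(a+u,b+v)}{\B(a,b)}.
\label{eq:prior}
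\end{equation}

Let $e$ be the observed value of $E$. Its distinct rows $r$ are called
\emph{signatures}. The $k_r$ candidates with row $r$ form a \emph{group}.
A configuration $(X,Y)$ is \emph{nonempty} on the event $C_N=\{X\ne0\}$.
By \eqref{eq:rows}, a nonempty configuration compatible with $e$ has all its
correct candidates in one group, and $Y$ is the signature of that group. For
$1\le\ell\le k_r$ define
\begin{align*}
w_r(\ell)&=\Prob(E=e,\ \text{the correct candidates are exactly $\ell$
specified members of group $r$}),\\
A_r&=\Prob(E=e,\ \text{a specified member of group $r$ is correct}).
\end{align*}
These numbers are positive, and by symmetry they do not depend on the members
specified. The \emph{whole-group rule} maximizes $S_r=\log w_r(k_r)$.
\emph{Nonempty joint MAP} maximizes $w_r(\ell)$ over $r$ and $\ell$.
The \emph{marginal rule} maximizes $L_r=\log A_r$.

When one group is under discussion, we number its members $1,\dots,k$ and put
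\[
k=k_r,\qquad m=\sum_jr_j,\qquad c=N-k+b,\qquad
D=\{Y=r,\ V_i=e_i\text{ for all }i>k\}.
\]
The event $D$ has positive probability and is independent of $X$.

\begin{lemma}[Reading the matrix]
\label{lem:events}
Suppose $X_1=1$. Then $E=e$ if and only if
\textup{(i)} $D$ occurs,
\textup{(ii)} every candidate $i>k$ is incorrect, and
\textup{(iii)} $V_i=r$ for every incorrect candidate $i\le k$.
\end{lemma}
\begin{proof}
If $E=e$, then $Y=E_1=r$. Candidates $i>k$ have rows other than $Y$, so they
are incorrect. Every incorrect candidate has $V_i=e_i$. This gives
(i)--(iii), and the converse is immediate from \eqref{eq:rows}.
\end{proof}

\paragraph{Agreement with the published weights.}
Let $T_t$ count the ones of $e$ in the columns with $r_j=t$. Given the
parameters, the event defining $w_r(\ell)$ has probability
\[
\pi^\ell(1-\pi)^{N-\ell}\,\eta^m(1-\eta)^{M-m}\,
\theta_1^{T_1-\ell m}(1-\theta_1)^{Nm-T_1}\,
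\theta_0^{T_0}(1-\theta_0)^{(N-\ell)(M-m)-T_0}.
\]
Its mean is the four-Beta weight of \cite[Eq.~(1)]{cai} divided by the four
prior normalizers. These constants affect no ranking and no difference of
log-scores. The closed form serves to evaluate a weight from $(m,T_0,T_1)$.
The proofs below do not need it.

\subsection{A worked cancellation}
Take Cai's example with rows $01,01,00,11$ and uniform priors, and let $r=01$.
Suppose candidate~1 is correct, so that candidates~3 and~4 are not. Given only
these three labels, the odds against candidate~2 are $3:2$. If it is
incorrect, condition~(iii) also requires $V_2=01$. Given $D$, the parameters
$\theta_0,\theta_1$ are independent $\mathrm{Beta}(2,2)$ variables, so this
match has probability $1/4$. Hence
\[
\frac{A_r}{w_r(2)}=1+\frac32\cdot\frac14=\frac{11}{8},
\]
in agreement with the weights in \cite[Section~3.1]{cai}. Dropping~(iii)
replaces $1/4$ by $1$ and gives $5/2=\B(2,3)/\B(3,3)$. This is exactly the
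correction bound.

\section{Exact inference and the two endpoints}
\label{sec:exact}
\begin{theorem}[Marginal formula; Cai]
\label{thm:marginal}
For each signature,
\[
A_r=\sum_{\ell=1}^{k_r}\binom{k_r-1}{\ell-1}w_r(\ell),
\]
so all marginals together take $N$ summands. The marginal rule minimizes the
posterior probability of delivering an incorrect candidate, whether or not
the joint law is conditioned on $C_N$.
\end{theorem}
\begin{proof}
A given member belongs to $\binom{k_r-1}{\ell-1}$ of the $\ell$-subsets of its
group, and the group sizes add up to $N$. That member's posterior correctness
probability is $A_r/\Prob(E=e)$, or $A_r/\Prob(E=e,C_N)$ after conditioning.
Neither denominator depends on $r$.
\end{proof}

\begin{theorem}[Two endpoints; Cai]
\label{thm:map}
The largest weight of a nonempty configuration is
\[
\max_r\max\{w_r(1),w_r(k_r)\}.
\]
If $N=1$ or $a\ge N+b-3$, it equals $\max_rw_r(k_r)$, so the whole-group rule
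attains nonempty joint MAP.
\end{theorem}
\begin{proof}
Fix a group, and let $x^\ell$ consist of $\ell$ ones followed by $N-\ell$
zeros. Lemma~\ref{lem:events} gives
\begin{equation}
w_r(\ell)=\Prob(X=x^\ell,\ D,\ V_i=r\text{ for }\ell<i\le k).
\label{eq:weight}
\end{equation}
Given the parameters, this event has probability $h\pi^\ell z^{k-\ell}$, where
$h=(1-\pi)^{N-k}\Prob(D\mid\eta,\theta_0,\theta_1)$ and
$z=(1-\pi)\theta_1^m(1-\theta_0)^{M-m}$ lie in $[0,1]$. Thus, for $1<\ell<k$,
\[
w_r(\ell+1)-2w_r(\ell)+w_r(\ell-1)
=\Ex\bigl[h\pi^{\ell-1}z^{k-\ell-1}(\pi-z)^2\bigr]\ge0.
\]
A finite sequence with nondecreasing increments has a maximum at one of its
ends. This proves the first claim.

For the second, let $1\le\ell<k$, which is possible only if $N\ge2$. Drop the
last condition in \eqref{eq:weight}, cancel $\Prob(D)$, and use
\eqref{eq:prior}:
\begin{equation}
\frac{w_r(\ell)}{w_r(k)}\le\frac{\Prob(X=x^\ell)}{\Prob(X=x^k)}
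=\prod_{j=0}^{k-\ell-1}\frac{c+j}{a+\ell+j}.
\label{eq:odds}
\end{equation}
Since $k\ge2$, the hypothesis gives $c\le N-2+b\le a+1\le a+\ell$. No factor
exceeds one.
\end{proof}

\section{The correction bound as an inclusion of events}
\label{sec:bound}
\begin{theorem}[Correction bound; Cai]
\label{thm:bound}
For every matrix, all positive shapes and each group of size $k=k_r$,
\begin{align*}
0\le L_r-S_r&\le U_r:=\log\frac{\B(a+1,N-k+b)}{\B(a+k,N-k+b)}\\
&\le\frac{(k-1)(N-k+b)}{a+1}\le\frac{(N+b-1)^2}{4(a+1)}.
\end{align*}
In particular, the bounds depend only on $N$, $k$, $a$ and $b$.
\end{theorem}
\begin{proof}
For $j\le k$, let $F_j$ be the event that candidates $1,\dots,j$ are correct
and all candidates $i>k$ are incorrect. By Lemma~\ref{lem:events},
\begin{equation}
F_k\cap D\ \subseteq\ \{X_1=1,\ E=e\}\ \subseteq\ F_1\cap D.
\label{eq:inclusion}
\end{equation}
Indeed, condition~(iii) is vacuous on the left and has been dropped on the
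right. The first two events have probabilities $w_r(k)$ and $A_r$. Because $D$
is independent of $X$, dividing by the first probability gives
\[
1\le\frac{A_r}{w_r(k)}\le
\frac{\Prob(F_1)\,\Prob(D)}{\Prob(F_k)\,\Prob(D)}
=\frac{\B(a+1,c)}{\B(a+k,c)},
\]
where the last step is \eqref{eq:prior}. This proves $0\le L_r-S_r\le U_r$.

The two weaker bounds are arithmetic. From $\B(x,c)/\B(x+1,c)=1+c/x$ we get
$U_r=\sum_{j=1}^{k-1}\log\bigl(1+c/(a+j)\bigr)\le(k-1)c/(a+1)$. Finally,
$4(k-1)c\le(k-1+c)^2=(N+b-1)^2$.
\end{proof}

\begin{corollary}[Selection certificate; Cai]
\label{cor:certificate}
If $S_{r_*}>S_r+U_r$ for all $r\ne r_*$, then $r_*$ is the only maximizer of
the marginal score.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:bound} places each $L_r$ in $[S_r,S_r+U_r]$, and the interval
of $r_*$ lies strictly above all the others.
\end{proof}

\begin{proposition}[Exact slack and sharpness]
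\label{prop:sharp}
With the events of \eqref{eq:inclusion},
\begin{equation}
L_r-S_r=U_r+\log\Prob(E=e\mid F_1\cap D).
\label{eq:slack}
\end{equation}
For a fixed matrix, group and $a,b,a_y,b_y$, the supremum of $L_r-S_r$ over
positive $a_1,b_1,a_0,b_0$ equals $U_r$.
\end{proposition}
\begin{proof}
The middle event of \eqref{eq:inclusion} is the intersection of the right one
with $\{E=e\}$. This gives \eqref{eq:slack}. By Lemma~\ref{lem:events} and
independence, the conditional probability there is at least
$\Prob(V_i=r\text{ for }2\le i\le k\mid D)$.

Fix $a_0,b_1$ and set $a_1=b_0=t$. The event $D$ reveals $Y$ and at most $NM$
cells of $V$, all outside the group. Each revealed cell adds one to a Beta
shape of $\theta_0$ or $\theta_1$. Hence, for $i\le k$,
\[
\Prob(V_{ij}\ne r_j\mid D)=
\begin{cases}
\Ex[1-\theta_1\mid D]\le(b_1+NM)/t&\text{if }r_j=1,\\
\Ex[\theta_0\mid D]\le(a_0+NM)/t&\text{if }r_j=0.
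\end{cases}
\]
A union bound over the $(k-1)M$ cells shows that the probability in
\eqref{eq:slack} tends to one as $t\to\infty$.
\end{proof}

\section{Sensitivity to the noise law and the prior}
\label{sec:sensitivity}
The proofs of Cai's statements are now complete. We record two further
consequences. The first allows tests of unequal difficulty and incorrect
programs that share bugs.

\begin{proposition}[General noise]
\label{prop:noise}
Keep the law of $X$ and rule \eqref{eq:rows}. Let $(Y,V)$ be independent of
$X$, with any law of full support. Then every candidate $i$ in group $r$
satisfies
\[
S_r\le\log\Prob(X_i=1,E=e)\le S_r+U_r.
\]
Under the hypothesis of Corollary~\ref{cor:certificate}, each member of group
$r_*$ is therefore more likely to be correct, given $E=e$, than any candidate
outside it. If $a\ge N+b-3$, the whole-group rule attains nonempty joint MAP.
\end{proposition}
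\begin{proof}
The weight of a proper subset may now depend on its members, but $w_r(k_r)$
is still well defined and positive. The proofs of Theorem~\ref{thm:bound} and
of \eqref{eq:odds} used only \eqref{eq:rows}, \eqref{eq:prior} and the
independence of $X$ from $(Y,V)$. Apply them with the given candidate, or the
given subset of the group, numbered first.
\end{proof}

\begin{proposition}[The MAP threshold is exact]
If $N\ge2$ and $0<a<N+b-3$ with $b>0$, then the whole-group rule misses
nonempty joint MAP in the B4 model for some matrix and some positive choice of
the other six shapes.
\end{proposition}
\begin{proof}
Take one test, passed by exactly two candidates. For $r=1$, the only condition
dropped in \eqref{eq:odds} is $V_2=1$. Given $D$, the law of $\theta_1$ is
$\mathrm{Beta}(a_1,b_1+N-2)$. Therefore
\[
\frac{w_1(1)}{w_1(2)}=\frac{N+b-2}{a+1}\cdot\frac{a_1}{a_1+b_1+N-2}.
\]
The first factor exceeds one, so we can fix $a_1$ large enough that
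$w_1(1)>w_1(2)$. Now let $a_y\to\infty$. A weight $w_r(\ell)$ depends on $a_y$
only through the factor $\Prob(Y=r)$, which tends to one for $r=1$ and to zero
for $r=0$. Eventually $w_1(1)$ exceeds every whole-group weight.
\end{proof}

\section{What the argument does and does not simplify}
The largest saving is in the correction bound. Its proof is now the inclusion
\eqref{eq:inclusion}, and it depends on neither the marginal formula nor any
part of the MAP analysis. The proof also identifies the constant:
$\exp(-U_r)=\Prob(F_k\mid F_1)$ is the prior probability that the rest of a
group is correct, given that one member is correct and all outsiders are not.

The endpoint theorem still rests on convexity, but needs only integer subset
sizes and bounded integrands. The sharpness proof is about as long as the
original, and it adds the exact slack. We claim no simplification of
Theorem~\ref{thm:marginal} or Corollary~\ref{cor:certificate}, which were
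already immediate.

\subsection{Limits of scope}
\textbf{Model assumptions.} All results require a correct program to pass
exactly the correct tests. Proposition~\ref{prop:noise} also keeps the noise
independent of the candidate labels. It does not extend the $N$-summand
formula or the two-endpoint reduction to general noise.

\textbf{Other results of the source.} We do not revisit the archive
experiments or the supplementary large-$N$ analysis in~\cite{cai}, and we make
no claim about accuracy on real programs.

\section*{Data Availability}
This paper uses no data and no machine computation.

\end{document}
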